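# A Short Proof of the Futility of Dynamics in Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal faces the same strategic agent for $T$ rounds without knowing the distribution of the agent's private shocks. Balseiro, Kim, and Russo (2021) proved that repeating a single-round mechanism minimizes worst-case regret, provided that all point masses are possible and the benchmark is extreme-point convex. We give a short proof of their full theorem, covering the minimax value, near-optimal mechanisms, and the existence of optimal ones. It rests on one lemma, which moves a mechanism from any horizon to any other. The lower bound is the move from $T$ rounds to one, and the upper bound is the move back. The same symmetry shows that the point-mass benchmark is linear in the horizon, so the benchmark never has to be characterized.

**Keywords:** robust mechanism design • minimax regret • false dynamics

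## 1. Introduction

A seller who meets the same buyer every day may hope to learn what the buyer will pay and then price accordingly. A patient buyer anticipates this and disguises his demand. Can the seller gain anything by letting tomorrow's offer depend on today's behavior?

Balseiro, Kim, and Russo (2021), henceforth BKR, showed that under worst-case regret the answer is no for a large class of principal-agent games. Their Theorem 1 reduces the design of a dynamic mechanism to a single-round problem in which nature chooses only a point mass. This paper gives a simpler proof of that theorem.

### 1.1. Contributions

We treat the reductions between the single-round and multiround problems as one operation. Given a mechanism for $n$ rounds, we define its *replay* for $k$ rounds, where $n$ and $k$ are arbitrary. One lemma shows that the replay is incentive compatible and bounds its regret. The theorem follows from the cases $(n,k)=(T,1)$ and $(n,k)=(1,T)$.

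Leaving both horizons free also removes a component of the original proof. Regrets at different horizons can be compared only after their benchmarks have been compared. BKR do this by introducing a first-best program, bounding every dynamic mechanism by its value, and building a mechanism that nearly attains it. We obtain the comparison by exchanging $n$ and $k$.

The original argument passes through nine auxiliary statements and checks incentives in four places. Ours has one lemma and one construction, checks incentives once, and invokes no earlier result in mechanism design. Section 4 compares the two in detail.

### 1.2. Related Work

The theorem is due to BKR, and the averaging idea behind it is older. Our contribution is the symmetric argument.

**1.2.1. Bayesian Mechanism Design.** The optimality of a repeated static contract under commitment and a constant type goes back to Baron and Besanko (1984). The textbook proof replaces a sequence of allocations by a lottery over its periods (Fudenberg and Tirole 1991, chapter 7). Having the mechanism run the agent's strategy on his behalf is the idea of the revelation principle (e.g., Myerson 1981). The replay uses both devices.

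**1.2.2. Robust Mechanism Design.** Bergemann and Schlag (2008) solve single-round pricing under minimax regret, and Hartline (2026) compares that criterion with other robust objectives. The closest work is BKR, whose proof is the only earlier proof of the full theorem that we know. The one-round replay is their time-averaged mechanism $S(A)$. We also use extreme-point convexity as they do, to pass from point masses to general distributions.

**1.2.3. Strategic Learning.** Amin et al. (2013, section 6) average the play of a buyer with a fixed value to obtain a truthful single-shot auction, and deduce a regret lower bound for posted prices. The imitation argument behind inequality (6) below appears there and in BKR. Zuo (2026) proves a lower bound of the same order for menus. Both pricing results hold up to constant factors, in a setting where the point-mass benchmark is explicit.

## 2. Model

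We use the model of BKR, with the horizon as a variable. There are an outcome space $\Omega$, a shock space $\Theta$, and utility functions $u,v:\Theta\times\Omega\to\mathbb R$ for the principal and the agent, respectively. Both utilities vanish at a no-interaction outcome $\emptyset\in\Omega$.

An $n$-round mechanism $A=(\mathcal M,\pi,\sigma)$ consists of report spaces, decision rules, and a recommended strategy for the agent. Under the recommendation, play proceeds as follows.

- In Round 0, the agent privately learns a distribution $F\in\Delta(\Theta)$ and reports $m_0=\sigma_0(F,y_0)$. The report QUIT is always available and makes every outcome $\emptyset$.
- In Round $t=1,\dots,n$, he privately observes $\theta_t\sim F$ and reports $m_t=\sigma_t(\theta_t,h_t^+,y_t)$. The outcome is $\omega_t=\pi_t(m_t,h_t,z_t)$.

Here $h_t=(m_{0:t-1},\omega_{1:t-1})$ is the public history and $h_t^+=(F,\theta_{1:t-1},h_t)$ is the agent's history. The private seeds $y_t$ and $z_t$ are uniform on $[0,1]$, and all shocks and seeds are independent. As in BKR, maps are understood to be measurable, and expected utilities to be well defined and computable round by round through iterated expectations.

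The mechanism is *incentive compatible* (IC) if, for every $F\in\Delta(\Theta)$, the strategy $\sigma$ maximizes $\mathbb E[\sum_t v(\theta_t,\omega_t)]$ among all strategies, including those that quit. Let $\mathcal A_n$ be the set of IC $n$-round mechanisms, and let $\mathbb E_{A,F}$ denote expectation under recommended play. For $A\in\mathcal A_n$, define

$$U(A,F,n):=\mathbb E_{A,F}\Big[\sum_{t=1}^n u(\theta_t,\omega_t)\Big],\qquad \mathrm{OPT}(F,n):=\sup_{A'\in\mathcal A_n}U(A',F,n),$$

$$\mathrm{Regret}(A,F,n):=\mathrm{OPT}(F,n)-U(A,F,n).$$

Always choosing $\emptyset$ is IC, so $\mathrm{OPT}\ge 0$.

The principal is given a horizon $T$ and a family $\mathcal F\subseteq\Delta(\Theta)$ with $\sup_{F\in\mathcal F}\mathrm{OPT}(F,T)<\infty$. The worst-case regret and the minimax regret are

$$\mathrm{Regret}(A,T):=\sup_{F\in\mathcal F}\mathrm{Regret}(A,F,T),\qquad \mathrm{Regret}(T):=\inf_{A\in\mathcal A_T}\mathrm{Regret}(A,T).$$

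## 3. Optimality of Direct Static Mechanisms

We state the theorem, derive it from a single lemma, and then prove the lemma.

### 3.1. Direct Static Mechanisms

A *rule* is a map $g:(\Theta\cup\{\mathsf{PASS}\})\times[0,1]\to\Omega$ with $g(\mathsf{PASS},\cdot)=\emptyset$. A rule defines a mechanism for every horizon $k$. The agent chooses CONTINUE or QUIT in Round 0. If he continues, he reports $m_t\in\Theta\cup\{\mathsf{PASS}\}$ in each round, and the outcome is $\omega_t=g(m_t,z_t)$. The recommendation is to continue and to report $m_t=\theta_t$. Since seeds are private, we identify rules that assign the same lottery to each report.

The IC mechanisms of this form are the *direct static mechanisms*, denoted $\mathcal S^{\times k}\subseteq\mathcal A_k$. For $S\in\mathcal S^{\times1}$, let $S^{\times k}$ be the $k$-round mechanism with the same rule. We will prove that it is IC.

### 3.2. Main Result

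Let $\delta_\theta$ be the point mass at $\theta$. BKR make two assumptions.

**Assumption 1.** *The family $\mathcal F$ contains $\delta_\theta$ for each $\theta\in\Theta$.*

**Assumption 2 (Extreme-Point Convexity).** *Each $F\in\mathcal F$ satisfies $\mathrm{OPT}(F,T)\le\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]$.*

The single-round problem has objective and value

$$r(S):=\sup_{\theta\in\Theta}\mathrm{Regret}(S,\delta_\theta,1),\qquad r^*:=\inf_{S\in\mathcal S^{\times1}}r(S).$$

**Theorem 1 (BKR).** *Under Assumptions 1 and 2:*

1. $\mathrm{Regret}(T)=T\,r^*$.
2. *If $\epsilon\ge0$ and $S\in\mathcal S^{\times1}$ satisfy*
$$r(S)\le r^*+\epsilon/T,\tag{1}$$
*then $\mathrm{Regret}(S^{\times T},T)\le\mathrm{Regret}(T)+\epsilon$.*
3. *The infimum defining $\mathrm{Regret}(T)$ is attained if and only if the infimum defining $r^*$ is attained.*

### 3.3. Changing the Horizon

Fix $A\in\mathcal A_n$. Given $\theta$, the principal can privately simulate all of $A$ against an agent who has distribution $\delta_\theta$ and follows the recommendation. He then picks one of the $n$ rounds, uniformly and independently, and keeps its outcome. Call this outcome $g_A(\theta,z)$, where the uniform seed $z$ supplies all the randomness.[1] By construction, for a payoff function $w$ on $\Omega$,

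$$\mathbb E_z\big[w(g_A(\theta,z))\big]=\frac1n\,\mathbb E_{A,\delta_\theta}\Big[\sum_{t=1}^n w(\omega_t)\Big].\tag{2}$$

Set $g_A(\mathsf{PASS},\cdot)=\emptyset$. The *replay* $A^{[k]}$ is the $k$-round mechanism with rule $g_A$, so it runs a fresh simulation in every round.

Simulating a mechanism $S\in\mathcal S^{\times1}$ just applies its rule to $\theta$. Repetition is therefore a special case of replay: $S^{[k]}=S^{\times k}$.

**Lemma 1 (Change of Horizon).** *Under Assumption 1, let $n,k\ge1$ and $A\in\mathcal A_n$. Then $A^{[k]}\in\mathcal S^{\times k}$, and every $F$ with $\mathrm{OPT}(F,k)\le\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,k)]$ satisfies*

$$\frac1k\,\mathrm{Regret}(A^{[k]},F,k)\le\frac1n\,\mathbb E_{\theta\sim F}\big[\mathrm{Regret}(A,\delta_\theta,n)\big].\tag{3}$$

### 3.4. Proof of Theorem 1

Apply Lemma 1 with $(n,k)=(T,1)$ to point masses, which meet its condition trivially. For every $A\in\mathcal A_T$, we get $A^{[1]}\in\mathcal S^{\times1}$ and

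$$T\,r(A^{[1]})\le\sup_{\theta\in\Theta}\mathrm{Regret}(A,\delta_\theta,T)\le\mathrm{Regret}(A,T),\tag{4}$$

where the second inequality uses Assumption 1.

Apply it with $(n,k)=(1,T)$ to the members of $\mathcal F$, which meet its condition by Assumption 2. For every $S\in\mathcal S^{\times1}$, we get $S^{\times T}\in\mathcal A_T$ and

$$\mathrm{Regret}(S^{\times T},T)\le T\,r(S).\tag{5}$$

Taking infima in (4) and (5) proves part 1. Substituting (1) into (5) then proves part 2. For part 3, if $A$ attains $\mathrm{Regret}(T)$, then $A^{[1]}$ attains $r^*$ by (4). If $S$ attains $r^*$, then $S^{\times T}$ attains $\mathrm{Regret}(T)$ by (5). ∎

### 3.5. Proof of Lemma 1

*Step 1 (Incentives).* Let $V(\theta,m):=\mathbb E_z[v(\theta,g_A(m,z))]$, and consider an agent with distribution $\delta_\theta$ who faces $A$. He can run $\sigma$ as though his distribution were $\delta_{\theta'}$ and all his shocks were $\theta'$. The decision rules do not see his true shocks, so by (2) he earns $nV(\theta,\theta')$. He can also quit and earn $0=nV(\theta,\mathsf{PASS})$. The recommendation earns $nV(\theta,\theta)$, and $A$ is IC. Hence

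$$V(\theta,m)\le V(\theta,\theta)\qquad\text{for all }\theta\in\Theta,\ m\in\Theta\cup\{\mathsf{PASS}\}.\tag{6}$$

Now take any distribution and any strategy in $A^{[k]}$, counting QUIT as a PASS in every round. The seed $z_t$ is independent of $(\theta_t,m_t)$, so

$$\mathbb E\Big[\sum_{t=1}^k v(\theta_t,\omega_t)\Big]=\sum_{t=1}^k\mathbb E[V(\theta_t,m_t)]\le\sum_{t=1}^k\mathbb E[V(\theta_t,\theta_t)].\tag{7}$$

The right-hand side is the utility of truthful reporting. Thus $A^{[k]}\in\mathcal S^{\times k}$.

*Step 2 (Benchmarks).* Put $w=u(\theta,\cdot)$ in (2) and average over $\theta\sim F$. This gives the principal's utility in each round of the replay:

$$\frac1k\,U(A^{[k]},F,k)=\frac1n\,\mathbb E_{\theta\sim F}[U(A,\delta_\theta,n)].\tag{8}$$

Set $F=\delta_\theta$ and take the supremum over $A\in\mathcal A_n$. Every replay is IC, so $\mathrm{OPT}(\delta_\theta,k)/k\ge\mathrm{OPT}(\delta_\theta,n)/n$. The horizons were arbitrary, and exchanging them yields

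$$\frac1k\,\mathrm{OPT}(\delta_\theta,k)=\frac1n\,\mathrm{OPT}(\delta_\theta,n).\tag{9}$$

In particular, both sides equal $\mathrm{OPT}(\delta_\theta,T)/T$, which is bounded in $\theta$ because $\delta_\theta\in\mathcal F$.

*Step 3 (Regret).* The condition on $F$ and (9) give

$$\frac1k\,\mathrm{OPT}(F,k)\le\frac1n\,\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,n)]<\infty.$$

Subtracting (8) gives (3). ∎

## 4. Extensions and Discussion

**Comparison with the original proof.** Table 1 lists the auxiliary statements behind BKR's Theorem 1 and what replaces them. Its first row is the classical idea that both proofs share.

**Table 1.** The Two Proofs of Theorem 1

| Task | BKR | This paper |
|---|---|---|
| The time average satisfies the pointwise incentive constraints | EC Lemma 1 | (6), by the same argument |
| Those constraints make a single-round mechanism IC | Proof of Lemma 1, in three cases | (7) |
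| Repetition preserves IC | EC Lemma 2 and EC Claim 1, by contradiction and simulation of histories | Also (7) |
| The point-mass benchmark is linear in the horizon | Proposition 1 and EC Proposition 3, through a first-best program and two further constructions | Exchange of $n$ and $k$ |
| Lower and upper bounds on regret | Lemmas 2 and 3 and EC Lemma 3 | Two cases of (3) |

*Note.* Numbers in the middle column are BKR's, and EC denotes their electronic companion.

**Approximate convexity.** The argument also gives BKR's Theorem 2. Drop Assumption 2 and let

$$D:=\sup_{F\in\mathcal F}\big\{\mathrm{OPT}(F,T)-\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]\big\}.$$

For $(n,k)=(1,T)$ and $F\in\mathcal F$, the bound in Step 3 holds with $D/T$ added on the right. Thus (5) becomes $\mathrm{Regret}(S^{\times T},T)\le T\,r(S)+D$. Inequality (4) did not use Assumption 2, so $T\,r^*\le\mathrm{Regret}(T)$ still holds. Every $S$ satisfying (1) therefore has

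$$\mathrm{Regret}(S^{\times T},T)\le\mathrm{Regret}(T)+\epsilon+D.$$

## 5. Conclusion

Against constant shocks, whatever the principal can earn per round at one horizon, he can earn at any other with a static mechanism. This fact applies both to the mechanism he chooses and to the mechanisms that define his benchmark, so it applies to regret. Assumption 1 lets nature choose constant shocks, and Assumption 2 ensures that nature has no better choice against a static mechanism.

## Endnote

[1] Splitting the binary digits of $z$ into $2n+2$ infinite subsequences gives independent uniform seeds for $y_{0:n}$, $z_{1:n}$, and the choice of round. The map $\theta\mapsto\delta_\theta$ is measurable for the usual $\sigma$-algebra on $\Delta(\Theta)$, generated by the maps $F\mapsto F(B)$. Hence $g_A$ is a finite composition of measurable maps and is jointly measurable.
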